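# The Cost of Computing the Generalized Inverse by Totally Asynchronous Linear Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auxiliary variables can make a synchronous iteration for the generalized inverse converge for every matrix and every initial point. We ask whether they can also remove the need for synchronization. We study stationary linear iterations on $N$ registers, each holding at most $w$ numbers and each read with arbitrary delays. One iteration must serve a whole class of $m\times n$ matrices with $m\ge n$ and $\|A\|_F<1$.

We construct an iteration with scalar registers and polynomial weights whose output converges to $A^+b$ for every rank. Our main result is that no such iteration is both small and fast. Suppose the weights are polynomials in $A$ and the convergence factor per round is at most $1-c\sigma^p$, where $\sigma$ is the least singular value. If this holds for all full-rank matrices, or for all symmetric positive definite ones, then
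$$p>\frac{n}{2w\log_2(2N)}.$$
Allowing exact solves with submatrices of order at most $s$ only replaces $n$ by $n-s$. For scalar registers, polynomial weights and $N\ge 8m^3$, the best exponent is $\Theta(1+n/\log N)$.

We also treat scalar iterations whose weights are piecewise analytic functions of single rows of a sparse positive definite matrix. Under diagonal shifts, their best exponent is exactly the maximum positive semidefinite nullity of the matrix's graph, assumed connected.

**Keywords:** Generalized inverse, asynchronous iteration, global convergence, Chazan–Miranker theorem, lower bound

## I. INTRODUCTION

The generalized inverse $A^+$ gives the least-squares solution of least norm for any linear system [2]. On a parallel machine or in a recurrent neural network, it is natural to compute it by an iteration whose components do not wait for one another. Ideally such an iteration needs no assumption on the matrix, the initial point or the delays.

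Existing methods remove some of these assumptions. Xia, Chen and Shan [1] removed the first two. They iterate on an auxiliary variable $Y$ from a KKT system and read out $X=A^TAY$, but their iterations are synchronous. Under arbitrary delays, Chazan and Miranker [3] proved that $z\leftarrow Mz+f$ always converges to a unique equilibrium if and only if $\rho(|M|)<1$. This confines the classical methods essentially to H-matrices [4], [5], and a condition of the same kind governs the second-order Richardson iteration [6].

General problems can be solved if the model is changed. One may use bounded delays and random updates [7], delay-dependent steps [8], a master that distributes whole vectors for random block updates [9], or a synchronizer [10]. On the negative side, Ruozzi and Tatikonda [11] used graph covers to explain why local message passing fails on some positive definite matrices.

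The Chazan–Miranker theorem tests a given iteration. It does not say whether a reformulation, with more variables or a preconditioner, can pass the test for all matrices, or at what cost. We know of no earlier bound that covers all such reformulations.

In this paper we answer both questions for stationary linear iterations.

- A polynomial number of scalar variables, with weights affine in single entries of $A$, suffices for all normalized full-rank matrices (Theorem 1).
- That method is slow. On positive definite matrices with a given connected graph, however, its exponent under diagonal shifts is optimal among scalar methods with piecewise analytic weights formed row by row (Theorem 2).
- With polynomial weights, one scalar iteration handles all ranks, and more variables buy a smaller exponent (Theorem 3).
- This trade-off is optimal up to a constant factor in the exponent (Theorem 4, the main result, and Corollary 1). With polynomial weights and registers of bounded width, an exponent independent of $n$ requires $2^{\Omega(n)}$ variables. A synchronous iteration needs only $O(n)$.

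Section II defines the model. Section III gives the basic method and Section IV accelerates it. Section V proves the lower bound. Section VI gives examples, and Section VII concludes.

## II. FORMULATIONS

Let $A\in\mathbb R^{m\times n}$ with $m\ge n$, scaled so that $\|A\|_F<1$. Let $\sigma(A)$ be its least nonzero singular value. We write $\mathcal F$ for the class of such matrices of rank $n$, and $\mathcal P$ for the symmetric positive definite ones. It suffices to compute $A^+b$ for an arbitrary vector $b$. Arithmetic is exact.

A *network* of width $w$ has registers $z_i\in\mathbb R^{d_i}$, $i=1,\dots,N$, with $d_i\le w$. It is *scalar* if $w=1$. Its *weights* are the entries of matrices $M_{ij}(A)$ and $F_i(A)$. At each time $t\ge0$ some registers are updated by
$$z_i(t+1)=\sum_{j=1}^N M_{ij}(A)\,z_j(\tau_{ij}(t))+F_i(A)\,b,\tag{1}$$
and the others keep their values. The output $x=Cz$ consists of $n$ designated coordinates. A readout such as $A^TAY$ is implemented by extra registers.

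The schedule is totally asynchronous [4]. Every register is updated infinitely often, and for all $i,j$, including $i=j$, we have $\tau_{ij}(t)\le t$ and $\tau_{ij}(t)\to\infty$. The values at the finitely many relevant times $t\le0$ form an arbitrary initial history. The network *converges at $A$* if $x(t)\to A^+b$ for every $b$, history and schedule. The other coordinates need not converge.

Speed is measured in rounds. Put $t_0=-\infty$. Let $t_{k+1}$ be the first time from which every register always holds the result of an update whose read times were all at least $t_k$. The *convergence factor* is
$$q(A)=\sup\ \limsup_{k\to\infty}\Big(\sup_{t\ge t_k}\|x(t)-A^+b\|\Big)^{1/k},$$
where the outer supremum is over $b$, histories and schedules. The network has *exponent $p>0$* on a class if, for some $c>0$,
$$q(A)\le 1-c\,\sigma(A)^p\tag{2}$$
for every $A$ in the class at which the weights are defined. The constant $c$ may depend arbitrarily on the network.

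For a set $S$ of registers, $M_S$ is the corresponding principal block submatrix of $M=(M_{ij})$. For a path $\gamma=(i_0,\dots,i_k)$ of length $|\gamma|=k$, put $M_\gamma=M_{i_0i_1}\cdots M_{i_{k-1}i_k}$, with $M_\gamma=I$ if $k=0$. Regard each output coordinate as a unit row vector $\xi$ attached to its register, and define
$$\Sigma_k=\sum_\xi\ \sum_{|\gamma|=k}\|\xi M_\gamma\|_\infty ,$$
where $\gamma$ starts at the register of $\xi$ and $\|\cdot\|_\infty$ is the largest absolute entry. The following lemma adapts the argument of [3].

**Lemma 1.**

(i) Let $w=1$. Suppose $S$ contains the outputs, $M_{ij}=0$ for $i\in S$ and $j\notin S$, and $\rho(|M_S|)<1$. If the equilibrium on $S$ has output $A^+b$ for every $b$, then $q(A)\le\rho(|M_S|)$.

(ii) For every $w$ we have $q(A)\ge\limsup_k\Sigma_k^{1/k}$, and convergence at $A$ forces $\Sigma_k\to0$.

(iii) Let $w=1$, and suppose every register is reached from an output by a path with $M_\gamma\ne0$. Then $q(A)\ge\rho(|M|)$, and convergence at $A$ forces $\rho(|M|)<1$.

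**Proof.** (i) For $\rho(|M_S|)<\theta<1$, choose $u>0$ with $|M_S|u\le\theta u$. Scale $u$ so that it bounds the errors on $S$ in the history. By induction on $t$ it bounds them at all times. By induction on $k$, they are at most $\theta^ku$ for $t\ge t_k$.

(ii) Take $b=0$ and divide time into finite phases. Phase $0$ is the history, during which each register runs through the signed unit coordinate vectors. In phase $k+1$, all registers are updated at every step, and the read times run through all $N$-tuples of times of phase $k$. This schedule is admissible, and all times of phase $k$ are at least $t_k$.

Let $\phi_i^k(\eta)$ be the maximum of $\eta z_i(t)$ over phase $k$. Then
$$\phi_i^0(\eta)=\|\eta\|_\infty,\qquad \phi_i^{k+1}(\eta)=\sum_j\phi_j^k(\eta M_{ij}).$$
Hence some output coordinate reaches at least $\Sigma_k/n$ in phase $k$.

(iii) Here $\Sigma_k=\mathbf 1^TC|M|^k\mathbf 1$. If register $j$ is reached by a nonzero path of length $a$, then $(|M|^k\mathbf 1)_j=O(\Sigma_{k+a})$. Now apply (ii). ∎

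**Remark 1.** For $w=1$, phase $k$ needs only two times, holding $\pm|M|^k\mathbf 1$. Each register reads, for each $j$, the time that gives the desired sign. Our lower bounds for scalar networks therefore hold even if all delays $t-\tau_{ij}(t)$ are at most $2$.

## III. PROPOSED ITERATIVE METHOD

Write $A^+=Q/\delta$, where
$$(Q,\delta)=(\operatorname{adj}A,\ \det A)\ \text{ on }\mathcal P,\qquad (Q,\delta)=(\operatorname{adj}(A^TA)A^T,\ \det A^TA)\ \text{ on }\mathcal F.$$
A determinant is a signed sum over the paths of a layered graph of polynomial size, whose edge weights are matrix entries or $1$ [12]. For $A^TA$, each layer can be split in two. Thus
$$\delta=(T_\ell\cdots T_1)_{11},$$
where the $T_j$ are $h\times h$ matrices, $h$ and $\ell$ are polynomial in $m$, and every entry of $T_j$ is $0$, $\pm1$, or plus or minus an entry of $A$. The entries of $Q$ have representations of the same kind.

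Let $J$ be the all-ones matrix, let $\mathbf e_i$ be the unit coordinate vectors, and put
$$\hat T_j=\frac1{2h}\begin{pmatrix}J+T_j&J-T_j\\ J-T_j&J+T_j\end{pmatrix}\ge0 .$$

**Iterative algorithm (I).** Every coordinate below is a separate scalar register.

(i) For each entry $b_i$, use a scalar $v_i$ and its own vectors $y_1,\dots,y_\ell\in\mathbb R^{2h}$, with updates
$$y_1\leftarrow\hat T_1\mathbf e_1v_i,\qquad y_j\leftarrow\hat T_jy_{j-1},\qquad v_i\leftarrow(\mathbf 1-\mathbf e_1+\mathbf e_{h+1})^Ty_\ell+h^{-\ell}b_i .\tag{3}$$

(ii) Form $x=Qv$ by acyclic layers of registers, using the representations of the entries of $Q$.

The loop (3) hides a signed computation in a small perturbation of a positive one. Hrubeš [13] used this device for monotone arithmetic circuits.

**Theorem 1.** Algorithm (I) has polynomially many registers, and each weight is affine in one entry of $A$. It converges on all of $\mathcal P$, respectively $\mathcal F$, with
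$$q(A)\le1-\frac{\delta(A)}{(\ell+1)h^{\ell}}.$$

**Proof.** The matrix $\hat T_j$ preserves the sum of the coordinates. It acts as $T_j/h$ on the difference of the two halves of a vector. So one passage around (3) multiplies $v_i$ by $1-h^{-\ell}\delta<1$. The equilibrium is therefore $v_i=b_i/\delta$ and $x=A^+b$.

All weights in the loop are nonnegative, so its spectral radius is $(1-h^{-\ell}\delta)^{1/(\ell+1)}$. The acyclic layers do not change $\rho(|M|)$. Lemma 1(i) gives the bound. ∎

The determinant can be far smaller than $\sigma(A)$. We now show that this loss is unavoidable for scalar networks whose weights are formed row by row.

Let $G$ be a connected graph on $n\ge2$ vertices. Let $\mathcal S(G)$ be the set of symmetric matrices whose off-diagonal entries are nonzero exactly on the edges of $G$. Let $\nu_+(G)\ge1$ be the largest nullity of a positive semidefinite matrix in $\mathcal S(G)$. This is a standard parameter in minimum rank problems [14].

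Call a scalar network *local* if each weight is a function of one row of $A\in\mathcal S(G)$ and is real analytic on a dense open set of such rows. This permits divisions, absolute values and square roots. The size and wiring are unrestricted.

**Theorem 2.** Suppose a local network converges at every matrix of $\mathcal P\cap\mathcal S(G)$. Then there is a positive semidefinite $A_0\in\mathcal S(G)$ with $\|A_0\|_F<1$ such that
$$1-q(A_0+\epsilon I)=O(\epsilon^{\nu_+(G)})\qquad(\epsilon\downarrow0),$$
and the network does not converge at $A_0$.

Conversely, for every positive semidefinite $A_0\in\mathcal S(G)$ with $\|A_0\|_F<1$, algorithm (I) for $\mathcal P$ satisfies $1-q(A_0+\epsilon I)=\Omega(\epsilon^{\nu_+(G)})$.

**Proof.** Put $r=\nu_+(G)$. The converse follows from Theorem 1, because $\det(A_0+\epsilon I)=\Omega(\epsilon^r)$.

*Step 1: choice of $A_0$.* Let $A_*\in\mathcal S(G)$ be positive semidefinite of nullity $r$. Its diagonal is positive, since $G$ has no isolated vertex. For positive diagonal $\Lambda$, the matrix $\Lambda A_*\Lambda$ has the same graph and nullity, and the map from $\Lambda$ to the nonzero entries of any one row is open.

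We can therefore choose $A_0=\Lambda A_*\Lambda$, with $\|A_0\|_F<1$, so that near $A_0$ every weight is analytic and is either identically zero or nowhere zero.

*Step 2: $\det A$ is irreducible as an analytic germ on $\mathcal S(G)$ at $A_0$.* Let the columns of $U\in\mathbb R^{n\times r}$ span $\ker A_0$, and let $u_i$ be the rows of $U$. By the Schur complement formula, the lowest homogeneous term of $\det(A_0+E)$ is a nonzero multiple of $\det(U^TEU)$. It suffices to prove that this form is irreducible on some subspace of admissible $E$.

No $u_i$ is zero. Otherwise $\mathbf e_i$ would lie in the range of $A_0$. Then $A_0-\mathbf e_i\mathbf e_i^T/(\mathbf e_i^TA_0^+\mathbf e_i)$ would be a positive semidefinite matrix in $\mathcal S(G)$ of nullity $r+1$.

Order the vertices so that each one after the first has an earlier neighbor. Let $i_1,\dots,i_r$ be the vertices whose rows are independent of all earlier rows. Change the basis of $\ker A_0$ so that $u_{i_k}=\mathbf e_k^T$. For $k\ge2$ choose an earlier neighbor $j_k$ of $i_k$. Then $u_{j_k}$ is nonzero and is supported on the first $k-1$ coordinates.

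Let $E$ have diagonal entry $x_k$ at $i_k$, entry $y$ on each edge $i_kj_k$, and zeros elsewhere. Then
$$U^TEU=\operatorname{diag}(x)+yK,$$
where $K$ is symmetric, has zero diagonal and has a connected graph.

Suppose the determinant of this matrix is $g_1g_2$, with both factors homogeneous of positive degree. At $y=0$ it equals $\prod x_k$, and it has degree one in each $x_k$. So the $x_k$ split into two nonempty groups, one occurring only in $g_1$ and the other only in $g_2$. Choose $k,l$ in different groups with $K_{kl}\ne0$. Taking the coefficient of the product of the remaining $x$ variables gives
$$x_kx_l-K_{kl}^2y^2=(x_k+\alpha y)(x_l+\alpha'y)$$
for some $\alpha,\alpha'$, which is impossible.

*Step 3: a single eigenvalue carries the determinant.* Work near $A_0$, and delete the registers not reached from an output by a nonzero path. Lemma 1(iii) gives $\rho(|M(A)|)<1$ for positive definite $A$. Hence $A^{-1}=C(I-M)^{-1}F$ there, and by analytic continuation
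$$\det(I-M)\,I=A\,C\operatorname{adj}(I-M)F$$
near $A_0$. Thus $\det A$ divides $\det(I-M)^n$. Analytic germs have unique factorization. By Step 2, $\det A$ therefore divides $\det(I-M_S)$ for some strongly connected component $S$ of the network.

At $A_0$, the matrix $M_S$ has eigenvalue $1$, while $|M_S|$ is irreducible with spectral radius at most $1$. By Wielandt's theorem [15, Theorem 8.4.5], $M_S(A_0)$ is diagonally similar to $|M_S(A_0)|$. So the eigenvalue $1$ is simple.

For $A$ near $A_0$, the eigenvalue $\lambda(A)$ of $M_S(A)$ near $1$ consequently satisfies
$$|1-\lambda(A)|=O(|\det(I-M_S)|)=O(|\det A|).$$
Since $q(A)\ge\rho(|M|)\ge|\lambda(A)|$, the estimate follows. Finally, $\rho(|M(A_0)|)\ge1$, so Lemma 1(iii) excludes convergence at $A_0$. ∎

## IV. ACCELERATION SCHEME

We now allow the weights to be arbitrary polynomials in $A$. This admits all ranks and permits a smaller exponent.

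Let $\pi_k$ be the $k$th elementary symmetric function of the eigenvalues of $A^TA$, with $\pi_0=1$. It is a polynomial in $A$. Fix an integer $d$ with $1\le d\le n$.

We first build a subnetwork that divides by $\pi_k$. Put $L_k=\lceil k/d\rceil$ and
$$E_0=1,\qquad E_l=\pi_{k-(L_k-l)d}\quad(1\le l\le L_k),\qquad \Delta_l=E_{l-1}^2-E_lE_{l-2}\quad(l\ge2).$$
Start from $P_1=1-E_1$ and $f_1=g_1=1$, and define
$$P_l=\begin{pmatrix}P_{l-1}&\Delta_lf_{l-1}g_{l-1}\\ f_{l-1}g_{l-1}&P_{l-1}\end{pmatrix},\qquad f_l=\begin{pmatrix}f_{l-1}\\0\end{pmatrix},\qquad g_l=\big(0,\ E_{l-2}\,g_{l-1}\big).\tag{4}$$
The *divider for $\pi_k$*, with scalar input $a$, is the scalar network $y\leftarrow P_{L_k}y+f_{L_k}a$ with output $g_{L_k}y$. It has $2^{L_k-1}$ registers.

Also put $Q_0=0$ and
$$Q_k=\sum_{j=0}^{k-1}(-1)^j\pi_{k-1-j}(A^TA)^jA^T,\qquad W_k=\pi_{k-1}Q_k-\pi_kQ_{k-1}.$$

**Iterative algorithm (II).**

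(i) For each $k\le n$ and $i\le m$, feed $b_i$ into a divider for $\pi_k$. If $k\ge2$, feed its output into a divider for $\pi_{k-1}$. Call the final output $v^{(k)}_i$.

(ii) Update the output registers by $x\leftarrow\sum_{k=1}^nW_kv^{(k)}$.

As in [1], the readout annihilates the auxiliary variables that the problem does not determine. Forming these weights is no cheaper than a direct solution. The purpose of the scheme is to show what the model allows.

**Theorem 3.** Let $L=\lceil n/d\rceil$. Algorithm (II) is a scalar network with polynomial weights and at most $n+mn2^L$ registers. It converges at every $A$ with $\|A\|_F<1$, of any rank. For $A\ne0$,
$$q(A)\le1-2^{1-L}\big(\sigma(A)^2/n\big)^d .$$

**Proof.** If $A=0$, all $W_k$ vanish. Otherwise let $A=\sum_{i\le r}\sigma_i\mathbf u_i\mathbf v_i^T$ be a singular value decomposition, with $r$ the rank. Then
$$Q_k=\sum_{i\le r}\sigma_i\,\pi_{k-1}^{(i)}\,\mathbf v_i\mathbf u_i^T,$$
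where $\pi^{(i)}_{k-1}$ omits the eigenvalue $\sigma_i^2$. Hence $Q_r/\pi_r=A^+$, which is Decell's formula [16], and $Q_k=W_k=0$ for $k>r$. Telescoping gives
$$A^+=\sum_{k\le r}\frac{W_k}{\pi_k\pi_{k-1}}.\tag{5}$$
So only the chains with $k\le r$ affect the output.

Fix $k\le r$. By Newton's inequalities, the ratios $\pi_j/\pi_{j-1}$ are nonincreasing for $j\le r$. They lie between $\pi_r/\pi_{r-1}\ge\sigma(A)^2/n$ and $\pi_1<1$. Therefore $\beta_l=E_l/E_{l-1}$ satisfies
$$1>\beta_1\ge\beta_2\ge\dots\ge\beta_{L_k}\ge(\sigma(A)^2/n)^d .$$
In particular $\Delta_l\ge0$, so $P_l$, $f_l$ and $g_l$ are nonnegative.

Put $H_l=g_l(\lambda I-P_l)^{-1}f_l$. We claim that if $0\le2^{l-1}(1-\lambda)<\beta_l$, then
$$\rho(P_l)<\lambda,\qquad H_l^{-1}=E_{l-1}(\beta_l-u_l)\ \text{ for some }\ 0\le u_l\le2^{l-1}(1-\lambda).\tag{6}$$
For $l=1$ this holds with $u_1=1-\lambda$.

For $l\ge2$, the hypothesis for $l$ implies the one for $l-1$. Put $u_l=u_{l-1}(2-u_{l-1}/\beta_{l-1})$, which lies in $[0,2u_{l-1}]$. Expanding gives
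$$H_{l-1}^{-2}-\Delta_l=E_{l-2}E_{l-1}(\beta_l-u_l)>0 .$$
By (4), solving a system with matrix $\lambda I-P_l$ reduces to solves with $\lambda I-P_{l-1}$ and with
$$\begin{pmatrix}1&-\Delta_lH_{l-1}\\-H_{l-1}&1\end{pmatrix}.$$
Both have nonnegative inverses. Thus $(\lambda I-P_l)^{-1}\ge0$, which implies $\rho(P_l)<\lambda$. The same elimination gives
$$H_l=\frac{E_{l-2}H_{l-1}^2}{1-\Delta_lH_{l-1}^2},$$
and (6) follows.

Taking $\lambda=1$ shows that the divider has equilibrium output $a/\pi_k$. Letting $\lambda$ decrease gives $\rho(P_{L_k})\le1-2^{1-L_k}\beta_{L_k}$.

Let $S$ consist of the outputs and the chains with $k\le r$. Then $|M_S|$ is block triangular, and its diagonal blocks are zeros and matrices $P_{L_k}$. Equation (5) and Lemma 1(i) complete the proof. ∎

## V. LIMIT OF ACCELERATION

Algorithm (II) uses about $2^{n/d}$ registers to reach exponent $2d$. We now prove that every network with polynomial weights pays a comparable price, and that many rational weights do not help.

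Let $\mathcal V_j$ be the set of matrices of rank at most $j$. When the class is $\mathcal P$, all matrices are taken to be symmetric. The set $\mathcal V_j$ is the image of a polynomial map, namely $UV^T$ or $U\Lambda U^T$, where $U,V$ have $j$ columns and $\Lambda$ is diagonal. It is therefore irreducible: if a product of polynomials vanishes on it, so does one factor.

Let $R_s$ be the ring of rational functions of $A$ that have a denominator not identically zero on $\mathcal V_s$. It is a localization of the polynomial ring, and so has unique factorization.

**Remark 2.** The ring $R_0$ contains every polynomial, of any degree. It also contains the entries of $(I+(A^TA)^2)^{-1}$, used in the accelerated scheme of [1]. Diagonal scaling lies in $R_1$. Exact solves with submatrices of order at most $s$ lie in $R_s$.

The idea of the proof is as follows. A polynomial that vanishes on matrices of one rank vanishes to high order on matrices of much lower rank. At such matrices, a fast network must have the eigenvalue $1$ with high multiplicity. Asynchronous stability allows this only if a much smaller subnetwork also has the eigenvalue $1$. The argument then repeats on that subnetwork.

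We need a block form of the simplicity of the Perron root. A *system* consists of spaces $O_i$ of dimension at most $w$ and linear maps $B_{ij}:O_i\to O_j$, written on the right. Call it *substochastic* if there are norms $|\cdot|_i$ such that
$$\sum_j|\eta B_{ij}|_j\le|\eta|_i\qquad(\eta\in O_i).\tag{7}$$
Let $\chi_S$ be the characteristic polynomial of $B_S=(B_{ij})_{i,j\in S}$ on $\bigoplus_{i\in S}O_i$, with $\chi_\emptyset=1$.

**Lemma 2.**

(i) In a substochastic system, suppose $1$ is a root of $\chi_S$ of multiplicity $\mu\ge1$. Then some $S'\subseteq S$ satisfies
$$\chi_{S'}(1)=0,\qquad |S'|\le w|S|/\mu .$$

(ii) For fixed dimensions, any limit of families $(\chi_S)_S$ of substochastic systems is again the family of a substochastic system.

**Proof.** (i) Discard the indices outside $S$. A subsystem is a family of subspaces $U_i\subseteq O_i$ with $U_iB_{ij}\subseteq U_j$. Subsystems and quotient systems satisfy (7) with the restricted and quotient norms.

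A maximal chain of subsystems has factors $O^{(1)},O^{(2)},\dots$ that are simple, meaning that they have no nonzero proper subsystem. For every $T\subseteq S$, the chain makes $B_T$ block triangular, so $\chi_T=\prod_l\chi_T^{(l)}$. Let $\mu_l$ be the multiplicity of $1$ in $\chi_S^{(l)}$, and let $S_l=\{i:O_i^{(l)}\ne0\}$. We claim that
$$\mu_l\le\dim O_i^{(l)}\qquad(i\in S_l).\tag{8}$$

Work in the factor $O^{(l)}$, and write $B$ for its operator. By (7), $B$ has norm at most one for the norm $\sum_j|\eta_j|_j$. Its powers are bounded, so $\mu_l$ is the dimension of its fixed space.

Suppose $\eta\ne0$ is fixed and $\eta_i=0$. For any $k$, the identity $\eta=\eta B^k$ expresses $\eta_j$ as the sum of $\eta_{i_0}B_\gamma$ over the paths $\gamma=(i_0,\dots,i_k)$ with $i_k=j$. The triangle inequality and $k$ applications of (7) give
$$\sum_{j\ne i}|\eta_j|_j\ \le\sum_{\gamma:\ i_k\ne i}|\eta_{i_0}B_\gamma|_{i_k}\ \le\ \sum_\gamma|\eta_{i_0}B_\gamma|_{i_k}\ \le\ \sum_j|\eta_j|_j .$$
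The two ends are equal. Hence $\eta_{i_0}B_\gamma=0$ for every path ending at $i$. The subsystem generated by the components of $\eta$ is therefore zero at $i$. By simplicity this subsystem is the whole factor, so $i\notin S_l$.

Thus for $i\in S_l$ the map $\eta\mapsto\eta_i$ is injective on the fixed space, which proves (8).

Summing (8) over $l$ and $i\in S_l$ gives $\sum_l\mu_l|S_l|\le w|S|$. Since $\sum_l\mu_l=\mu$, some $l$ has $\mu_l\ge1$ and $|S_l|\le w|S|/\mu$. Finally $\chi_{S_l}^{(l)}=\chi_S^{(l)}$, so $\chi_{S_l}(1)=0$.

(ii) Choose an Auerbach basis in each $O_i$, so that $\|\eta\|_\infty\le|\eta|_i\le\|\eta\|_1$ in coordinates. This changes no $\chi_S$. By (7), all entries of the $B_{ij}$ are now at most one in absolute value. Along a subsequence, the matrices converge and the norms converge locally uniformly to norms. Inequality (7) passes to the limit. ∎

Fix a network and a matrix $A$. Let $O_i$ be the span of the row vectors $\xi M_\gamma$, over all outputs $\xi$ and all paths from the register of $\xi$ to $i$. Then $O_iM_{ij}\subseteq O_j$. We call this the *observable system*.

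The norm in the next proof is of the kind used for generalized joint spectral radii [17].

**Lemma 3.** If $q(A)<1$, the observable system is substochastic, and every root of every $\chi_S$ has modulus at most $q(A)$.

**Proof.** Let $q(A)<\theta<1$. For $\eta\in O_i$ put
$$|\eta|_i=\sum_\gamma\theta^{-|\gamma|}\|\eta M_\gamma\|_\infty,$$
summed over all paths starting at $i$, including the path of length zero. If $\eta=\xi M_{\gamma'}$, the sum is at most $\sum_k\theta^{-k}\Sigma_{k+|\gamma'|}$, which is finite by Lemma 1(ii). So $|\cdot|_i$ is a norm on $O_i$.

By construction $\sum_j|\eta M_{ij}|_j\le\theta|\eta|_i$. Hence every principal block of the system has operator norm at most $\theta$. Let $\theta$ decrease to $q(A)$. ∎

**Theorem 4.** Let $0\le s<n$. Suppose a network with $N$ registers, width $w$ and weights in $R_s$ has exponent $p$ on $\mathcal F$ or on $\mathcal P$. Then
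$$p\ge\frac1w\qquad\text{and}\qquad p>\frac{n-s}{2w\log_2(2N)} .$$
In particular, $N>\tfrac12\,2^{(n-s)/(2wp)}$.

**Proof.** *Step 1: the polynomials $\chi_S$ as functions of $A$.* Form the observable system over the field of rational functions of $A$. Its polynomial $\chi_S(A,\lambda)$ is a monic factor of $\det(\lambda I-M_S)\in R_s[\lambda]$. By Gauss's lemma, $\chi_S\in R_s[\lambda]$. Choose a common denominator $D$ for the weights and for the coefficients of all the $\chi_S$, with $D$ not identically zero on $\mathcal V_s$.

Choose bases of the $O_i$ among the generating vectors. Finitely many relations express the vectors $\xi$, and the images of the basis vectors, in these bases. Those relations and the independence of the bases survive evaluation at every $A$ outside a proper algebraic set. At such $A$, which we call generic, $\chi_S(A,\cdot)$ is the polynomial of the numerical observable system.

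By Lemma 3, (2) and continuity, we obtain the following.

(a) For every $A$ in the class with $D(A)\ne0$, all roots of $\chi_S(A,\cdot)$ have modulus at most $1-c\sigma(A)^p$.

For $s\le j<n$, let $\mathcal V_j^\circ$ consist of the matrices of rank exactly $j$ with $\|A\|_F<1$ and $D(A)\ne0$. For the class $\mathcal P$, we also require them to be positive semidefinite. Each such matrix is a limit of generic matrices of the class. Lemmas 3 and 2(ii) therefore give the following.

(b) At every $A_0\in\mathcal V_j^\circ$, the family $(\chi_S(A_0,\cdot))_S$ comes from a substochastic system.

The preimage of $\mathcal V_j^\circ$ under the parametrization of $\mathcal V_j$ contains a nonempty open set. So a polynomial that vanishes on $\mathcal V_j^\circ$ vanishes on $\mathcal V_j$.

For $s\le j<n$, say that $S$ has *level $j$* if the polynomial
$$\varphi_S(A)=D(A)\,\chi_S(A,1)$$
vanishes on $\mathcal V_j$. The empty set has no level, since $\varphi_\emptyset=D$.

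*Step 2: the set of all registers has level $n-1$.* Let $\chi$ be its polynomial, and write $\chi(1)-\chi(\lambda)=(1-\lambda)\psi(\lambda)$. The rows of $C$ lie in $\bigoplus_iO_i$, so $C\chi(M)=0$ by the Cayley–Hamilton theorem. Hence
$$\chi(1)\,C\sum_{l<k}M^lF=C\psi(M)F-CM^k\psi(M)F .$$
Take $A$ in the class with $D(A)\ne0$. Convergence under the synchronous schedule gives $CM^k\to0$ and $C\sum_{l<k}M^lF\to A^+$. Thus
$$\chi(A,1)\,A^+=C\psi(M)F .$$
Let $A$ tend to $A_0\in\mathcal V_{n-1}^\circ$. The right side stays bounded and $\|A^+\|\to\infty$. Hence $\chi(A_0,1)=0$.

*Step 3: descent.* Let $S$ have level $j$, and let $h\ge1$ be an integer with $j'=j+1-h\ge s$. We show that some $S'\subseteq S$ has level $j'$ and satisfies
$$|S'|\le\frac{wp}{h}\,|S|.\tag{9}$$

Take $A_0\in\mathcal V_{j'}^\circ$. Complete its singular vectors to orthonormal families $\mathbf u_1,\dots,\mathbf u_n$ and $\mathbf v_1,\dots,\mathbf v_n$, with $\mathbf u_l=\mathbf v_l$ in the symmetric case. Put
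$$A(y)=A_0+\sum_{l>j'}y_l\,\mathbf u_l\mathbf v_l^T .$$
If at most $h-1$ of the $y_l$ are nonzero, then $A(y)$ has rank at most $j$, so $\varphi_S(A(y))=0$. Every monomial of $\varphi_S(A(y))$ therefore contains at least $h$ distinct variables. For $A_\epsilon=A(\epsilon,\dots,\epsilon)$ this gives
$$\chi_S(A_\epsilon,1)=O(\epsilon^h).$$

For small $\epsilon>0$, the matrix $A_\epsilon$ lies in the class, $D(A_\epsilon)\neq0$ and $\sigma(A_\epsilon)=\epsilon$. Let $\mu$ be the multiplicity of the root $1$ of $\chi_S(A_0,\cdot)$. Exactly $\mu$ roots of $\chi_S(A_\epsilon,\cdot)$ tend to $1$, and the others stay away from $1$. By (a), each root is at distance at least $c\epsilon^p$ from $1$. So for some $c'>0$,
$$|\chi_S(A_\epsilon,1)|\ge c'\epsilon^{p\mu}.$$
Comparing the two estimates gives $\mu\ge h/p$.

By (b) and Lemma 2(i), some $S'\subseteq S$ satisfying (9) has $\varphi_{S'}(A_0)=0$. This set may depend on $A_0$. However, the product of the $\varphi_{S'}$ over all subsets satisfying (9) vanishes on $\mathcal V_{j'}^\circ$, and hence on $\mathcal V_{j'}$. By irreducibility, one factor vanishes on $\mathcal V_{j'}$. This proves the claim.

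*Step 4: counting.* Apply Step 3 with $h=1$ to a smallest set of level $n-1$. This gives $wp\ge1$.

Now take $h=\lceil2wp\rceil\ge2$. Each application of Step 3 lowers the level by $h-1$ and at least halves the set. Starting from Step 2, we can apply it
$$a=\Big\lfloor\frac{n-1-s}{h-1}\Big\rfloor$$
times. The final set is nonempty, so $2^a\le N$. Since $(a+1)(h-1)\ge n-s$ and $h-1<2wp$, we conclude that
$$\log_2(2N)\ge a+1>\frac{n-s}{2wp}.\qquad∎$$

**Corollary 1.** Let $N\ge8m^3$. Let $p^*$ be the infimum of the exponents of scalar networks with polynomial weights and at most $N$ registers. The class may be $\mathcal P$, $\mathcal F$, or all nonzero matrices with $\|A\|_F<1$. Then
$$\max\Big\{1,\ \frac{n}{2\log_2(2N)}\Big\}\le p^*\le2+\frac{6n}{\log_2N}.$$

**Proof.** The lower bound is Theorem 4. For the upper bound, put $L_0=\lceil\frac13\log_2N\rceil$ and apply Theorem 3 with $d=\lceil n/L_0\rceil$. The number of registers is at most $2m^22^{L_0}\le4m^2N^{1/3}\le N$. The exponent is $2d\le2+2n/L_0$. ∎

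## VI. ILLUSTRATIVE EXAMPLES

**Example 1.** The accelerated scheme of [1] has iteration matrix $M=(I+(A^TA)^2)^{-1}$. Let $A_0=J/6$, of order $3$. Then $M=I-J/51$ and $\rho(|M|)=52/51$. By Lemma 1(iii), the scheme run on scalar registers fails to converge at $A_0$ and at all nearby positive definite matrices, although it converges synchronously.

**Example 2.** Let $n=2$, $d=1$ and $A^TA=\epsilon I$. A single register that divides by $\pi_2$, with weight $1-\pi_2$, has factor $1-\epsilon^2$. The divider (4) is
$$P_2=\begin{pmatrix}1-2\epsilon&3\epsilon^2\\1&1-2\epsilon\end{pmatrix},\qquad\rho(P_2)=1-(2-\sqrt3)\epsilon .$$
At $\epsilon=0$ it separates into two loops, each with eigenvalue $1$. This is the splitting that the proof of Theorem 4 shows to be necessary.

**Example 3.** For a tree, a change of signs and the Perron–Frobenius theorem give $\nu_+=1$. For the complete graph, the matrix $J$ gives $\nu_+=n-1$.

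For the nine-point stencil on a $k\times k$ grid, square the sum of the four corner variables of each cell, and add over the $(k-1)^2$ cells. The resulting positive semidefinite matrix has exactly the nine-point graph and has nullity at least $2k-1$. By Theorem 2, every local network that converges on all normalized positive definite nine-point matrices has exponent at least $2k-1$. Synchronous Richardson iteration has exponent $1$.

**Example 4.** Let $n=10^6$. Allow $2^{49}$ registers of eight numbers each, arbitrary polynomial preprocessing, and exact solves with submatrices of order up to $n/2$. Theorem 4 still gives $p>625$ on $\mathcal P$.

## VII. CONCLUSION

Auxiliary variables can overcome the Chazan–Miranker restriction for all normalized matrices, including rank-deficient ones. For scalar networks with polynomial weights and $N\ge8m^3$ registers, the best exponent is $\Theta(1+n/\log N)$. For local networks on a connected graph, the best exponent under diagonal shifts is the maximum positive semidefinite nullity.

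The lower bounds concern one fixed stationary linear network as $\sigma(A)\to0$, in the model where any read may be stale. They do not cover networks tuned to a known lower bound on $\sigma(A)$, nonlinear updates such as time stamps, or random schedules. Whether the factor $w$ in Theorem 4 is sharp for widths between $1$ and $n$ remains open.
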